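# Extended Monotropic Programming Duality by a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extended monotropic programming is concerned with

$$\begin{array}{ll}\text{minimize} & \displaystyle\sum_{i=1}^m f_i(x_i)\\ \text{subject to} & (x_1,\ldots,x_m)\in S,\end{array}$$

for closed proper convex functions $f_i$ on Euclidean spaces and a subspace $S$. Bertsekas proved that a feasible problem of this type has no duality gap if, at every feasible point and for every $\epsilon>0$, the sum of $S^\perp$ and the product of the $\epsilon$-subdifferentials of the $f_i$ is closed. We prove this theorem, under the same hypotheses, by separating a compact disc from the epigraph of the cost and making two substitutions in the resulting inequality. No conjugacy theorem, $\epsilon$-subdifferential calculus, or descent method is needed. A second separation gives the extension to locally convex spaces due to Boţ and Csetnek.

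## 1. INTRODUCTION

The subject of this note is the *extended monotropic programming problem*

$$\begin{aligned}&\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x_i)\\ &\text{subject to}\quad x=(x_1,\ldots,x_m)\in S.\end{aligned}\tag{1.1}$$

Here the functions $f_i:\Re^{n_i}\mapsto(-\infty,\infty]$ are closed, proper, and convex, and $S$ is a subspace of $\Re^n$, with $n=n_1+\cdots+n_m$. When all $n_i=1$, this is Rockafellar's monotropic programming problem [Roc81], [Roc84]. The general case was introduced by Bertsekas. His main theorem ([Ber10], Prop. 4.1) states that a feasible problem has no duality gap if the set

$$T(x,\epsilon)=S^\perp+\big(\partial_\epsilon f_1(x_1)\times\cdots\times\partial_\epsilon f_m(x_m)\big)\tag{1.2}$$

is closed for every feasible $x$ and every $\epsilon>0$.

The difficulty lies in finding a feasible $x$ for which the origin belongs to the closure of $T(x,\epsilon)$. The earlier proofs known to us do this through a calculus of $\epsilon$-subdifferentials:

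(1) Bertsekas [Ber10], adapting an argument of Rockafellar, starts from the formula for the support function of an $\epsilon$-subdifferential ([Roc70], p. 220). He combines it with a separation argument to obtain an outer approximation of the $\epsilon$-subdifferential of a sum. He then runs the $\epsilon$-descent method of Bertsekas and Mitter [BeM73] with this approximation until it terminates.

(2) Boţ and Csetnek ([BoC10], Th. 6) corrected the semicontinuity hypothesis in the first version of the theorem and extended it to locally convex spaces. They use biconjugation, a version of the sum formula of Hiriart-Urruty and Phelps [HiP93], and a formula for the $\epsilon$-subdifferential of an infimal convolution. The sum formula is itself derived from the formula for the conjugate of a sum.

(3) Borwein, Burachik, and Yao ([BBY14], Th. 3.2 and Cor. 3.5) deduce the theorem from a more general result on sums of convex functions. The relevant implication uses biconjugation and repeated application of the Hiriart-Urruty–Phelps formula.

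There are also extensions to cone constraints, by Burachik and Majeed [BuM13], and to infinite sums, by Luc and Volle [LuV21], which we do not treat here.

Our proof works directly from the definitions. We take a nearly optimal $x$ and place a horizontal disc of radius $r$, parallel to $S$, at depth $\epsilon$ below the point $\big(x,f(x)\big)$. The disc misses the epigraph of $f$, so a hyperplane separates the two. Because the hyperplane passes above the center of the disc, its slope is an $\epsilon$-subgradient at $x$. Because it also passes above the rim, the component of the slope along $S$ has norm at most $\epsilon/r$. Thus $T(x,\epsilon)$ contains arbitrarily short vectors.

This is the classical construction of an affine minorant of a closed convex function (cf. [Roc70], Th. 12.1), with a disc in place of a point. That construction underlies the formulas used in (1)–(3), so the simplification consists in applying it directly and omitting the calculus built on it. The idea of one subgradient that controls a whole set of directions is familiar from the mean value inequalities of Clarke and Ledyaev [ClL94], although we do not use those results. The conclusion $0\in\mathrm{cl}\,T(x,\epsilon)$ is known, since it follows from [HiP93] or from Prop. 3.1 of [Ber10], and the summation that ends our proof is the one in [Ber10]. Our contribution is the direct route to that conclusion.

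Section 2 recalls the dual problem and Section 3 proves the theorem. Section 4, which is not needed for the main proof, shows that the argument carries over to the setting of [BoC10].

As for notation, $x'y$ is the inner product, $\|x\|$ is the Euclidean norm, and $\mathrm{epi}(f)=\{(z,w)\mid f(z)\le w\}$. A vector $x$ is *feasible* if $x\in S$ and $f(x)<\infty$, and the problem is feasible if such a vector exists. As a finite sum of lower semicontinuous convex functions with values in $(-\infty,\infty]$, the cost $f$ has a closed convex epigraph. The only theorem used in the main proof is the following ([Roc70], Cor. 11.4.2).

**Separation Theorem:** *If $C$ and $D$ are disjoint nonempty convex subsets of a Euclidean space, with $C$ closed and $D$ compact, there is a linear function $\ell$ such that $\inf_C\ell>\sup_D\ell$.*

## 2. THE DUAL PROBLEM

The dual of problem (1.1) is

$$\begin{aligned}&\text{maximize}\quad \sum_{i=1}^m q_i(\lambda_i)\\ &\text{subject to}\quad \lambda=(\lambda_1,\ldots,\lambda_m)\in S^\perp,\end{aligned}\tag{2.1}$$

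where

$$q_i(\lambda_i)=\inf_{z_i\in\Re^{n_i}}\big\{f_i(z_i)-\lambda_i'z_i\big\}.$$

We write $f^*$ and $q^*$ for the optimal values of (1.1) and (2.1). If $x\in S$ and $\lambda\in S^\perp$, then $\sum_i q_i(\lambda_i)\le f(x)-\lambda'x=f(x)$. This gives weak duality, $q^*\le f^*$.

For $f_i(x_i)<\infty$ and $\epsilon>0$, the *$\epsilon$-subdifferential* $\partial_\epsilon f_i(x_i)$ consists of the vectors $\lambda_i$ that satisfy

$$f_i(z_i)\ge f_i(x_i)+\lambda_i'(z_i-x_i)-\epsilon,\qquad\forall\ z_i\in\Re^{n_i},\tag{2.2}$$

or equivalently,

$$q_i(\lambda_i)\ge f_i(x_i)-\lambda_i'x_i-\epsilon.\tag{2.3}$$

In [Ber10], the set (1.2) is written as $S^\perp+\sum_i\partial_\epsilon\overline f_i(x)$, where $\overline f_i(x)=f_i(x_i)$. This is the same set: since $\overline f_i$ does not depend on the blocks $j\ne i$, its $\epsilon$-subgradients vanish in those blocks.

## 3. STRONG DUALITY THEOREM

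**Proposition 3.1 (Bertsekas):** *Let the functions $f_i$ be closed, proper, and convex, and let problem (1.1) be feasible. If $T(x,\epsilon)$ is closed for every feasible $x$ and every $\epsilon>0$, then $q^*=f^*$.*

**Proof:** By feasibility and weak duality, it suffices to treat the case where $f^*$ is finite. Fix $\epsilon>0$ and a feasible $x$ with $f(x)-\epsilon<f^*$. For any $r>0$, the compact convex set

$$D=\big\{\big(x-y,\ f(x)-\epsilon\big)\mid y\in S,\ \|y\|\le r\big\}$$

does not meet $\mathrm{epi}(f)$, because $f\ge f^*$ on $S$. By the Separation Theorem, there is $(\lambda,\beta)\in\Re^n\times\Re$ such that

$$\beta w-\lambda'z>\beta\big(f(x)-\epsilon\big)-\lambda'(x-y)$$

whenever $(z,w)\in\mathrm{epi}(f)$, $y\in S$, and $\|y\|\le r$. The choice $(z,w)=\big(x,f(x)\big)$, $y=0$ gives $\beta\epsilon>0$, so we may scale $(\lambda,\beta)$ to have $\beta=1$. Then

$$f(z)>f(x)+\lambda'(z-x)-\epsilon+\lambda'y,\qquad\forall\ z\in\Re^n,\ \ y\in S\text{ with }\|y\|\le r.\tag{3.1}$$

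Let $p$ be the orthogonal projection of $\lambda$ on $S$. We make two substitutions in Eq. (3.1).

(a) Take $y=0$, and let $z$ agree with $x$ outside the $i$th block. This gives Eq. (2.2), so $\lambda_i\in\partial_\epsilon f_i(x_i)$ for each $i$. Since $p-\lambda\in S^\perp$, we have $p\in T(x,\epsilon)$.

(b) Take $z=x$. This gives $p'y=\lambda'y<\epsilon$ for all $y\in S$ with $\|y\|\le r$. Since $p\in S$, we have $\|p\|\le\epsilon/r$.

As $r$ is arbitrary and $T(x,\epsilon)$ is closed, it follows that $0\in T(x,\epsilon)$. In other words, some $\mu\in S^\perp$ satisfies $\mu_i\in\partial_\epsilon f_i(x_i)$ for all $i$. Summing Eq. (2.3) and using $\mu'x=0$, we get

$$q^*\ge\sum_{i=1}^m q_i(\mu_i)\ge f(x)-m\epsilon\ge f^*-m\epsilon.$$

Since $\epsilon$ is arbitrary, $q^*\ge f^*$, and weak duality gives equality. **Q.E.D.**

### Some Special Cases

The applications in [Ber10] depend only on verifying that $T(x,\epsilon)$ is closed, so they follow as before. We recall the principle used there. If each set $\partial_\epsilon f_i(x_i)$ is compact or polyhedral, then $T(x,\epsilon)$ is the sum of a compact set and a polyhedral set, and is therefore closed.

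For instance, if $n_i=1$, the inequalities (2.2) define a closed interval, which is polyhedral. If $f_i$ is real-valued, and hence continuous, they define a compact set, because they imply

$$\|\lambda_i\|\le\max_{\|u\|\le1}f_i(x_i+u)-f_i(x_i)+\epsilon.$$

Thus a feasible problem (1.1) has no duality gap when each $f_i$ is real-valued or is a function of one scalar variable. In particular, the proof above is also a short proof of Rockafellar's duality theorem for feasible monotropic programs.

## 4. EXTENSION TO LOCALLY CONVEX SPACES

We now replace each $\Re^{n_i}$ by a real Hausdorff locally convex space $X_i$, and set $X=X_1\times\cdots\times X_m$. Dual vectors are continuous linear functionals, $\lambda'x$ denotes the value of $\lambda$ at $x$, and $S^\perp$ is the annihilator of $S$ in the dual space $X^*$. With these conventions, Section 2 is unchanged. We denote by $\mathrm{cl}\,f$ the function whose epigraph is the closure of $\mathrm{epi}(f)$.

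We use three standard facts ([Rud91], Ths. 3.4, 3.5, and 3.10):

(1) The Separation Theorem holds in every locally convex space, with $\ell$ continuous.

(2) A closed subspace $S$ contains every vector that is annihilated by $S^\perp$.

(3) The weak\* topology of $X^*$ is locally convex, and its continuous linear functionals are the evaluations at points of $X$.

The next proposition contains Th. 6 of [BoC10]. Discs need no longer be compact, so we use line segments instead.

**Proposition 4.1 (Boţ and Csetnek):** *Let the functions $f_i:X_i\mapsto(-\infty,\infty]$ be proper and convex, let $S$ be a closed subspace of $X$, and suppose that $\mathrm{cl}\,f=f$ on $S$. If problem (1.1) is feasible and $T(x,\epsilon)$ is weak\* closed for every feasible $x$ and every $\epsilon>0$, then $q^*=f^*$.*

**Proof:** Again we may take $f^*$ finite. Fix $\epsilon>0$ and a feasible $x$ with $f(x)-\epsilon<f^*$. By the final summation in the proof of Prop. 3.1, it is enough to show that $0\in T(x,\epsilon)$.

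Let $y\in S$. The segment

$$D=\big\{\big(x-ty,\ f(x)-\epsilon\big)\mid 0\le t\le1\big\}$$

is compact and convex. It does not meet the closure of $\mathrm{epi}(f)$, because $\mathrm{cl}\,f=f\ge f^*$ on $S$. Separating these two sets and scaling as in the derivation of Eq. (3.1), we obtain $\lambda\in X^*$ with

$$f(z)>f(x)+\lambda'(z-x)-\epsilon+t\lambda'y,\qquad\forall\ z\in X,\ t\in[0,1].$$

Taking $t=0$ and varying one block of $z$ at a time gives $\lambda_i\in\partial_\epsilon f_i(x_i)$ for all $i$. Taking $t=1$ and $z=x$ gives $\lambda'y<\epsilon$. Therefore

$$\text{for every }y\in S\text{ there is }\lambda\in T(x,\epsilon)\text{ with }\lambda'y<\epsilon.\tag{4.1}$$

In particular, the weak\* closed convex set $T(x,\epsilon)$ is nonempty. Suppose that it does not contain the origin. Separating it from the origin and scaling, we find $y\in X$ such that

$$\lambda'y\ge\epsilon,\qquad\forall\ \lambda\in T(x,\epsilon).$$

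Since $T(x,\epsilon)$ is invariant under translation by the subspace $S^\perp$, this lower bound forces $\nu'y=0$ for all $\nu\in S^\perp$. Hence $y\in S$, which contradicts (4.1). **Q.E.D.**
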